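# The Capacity of Over-the-Air Aggregation with Collaborative Relaying in Large Sparse Networks, to Within a Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Collaborative relaying protects federated learning against blocked uplinks by letting clients forward their neighbors' updates. We ask how fast any such scheme can deliver the exact sum of $n$ updates over a Gaussian multiple-access channel with independent blockages, average power $P$ and free one-hop sharing of updates. Let $\gamma_i$ be the sum of the connection odds $p_j/(1-p_j)$ over the neighborhood of client $i$, and let $\Delta$ be the largest neighborhood size. Suppose that $n\to\infty$, that $\Delta^4\ln n\le P\le n^{o(1)}$, and that $\gamma=\min_i\gamma_i$ is fixed and attained by polynomially many clients. If clients learn of blockages only after they occur, the capacity is within $3.6$ nats of $\frac12\ln(1+\gamma)$. It therefore stays bounded as the power grows in this range. The upper bound holds for all codes, even with a server that knows every link state. The lower bound is attained by collaborative relaying with error feedback and a blind server. Feedback of the received signal at most doubles this rate, up to an additive constant. We also prove an error floor for approximate aggregation, and find the exact asymptotic capacity when clients know the current blockages within two hops.

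## I. Introduction

In each round of federated learning, a parameter server (PS) needs the sum of its clients' model updates. Over-the-air computation lets the wireless channel form this sum [2], [4]. With reliable uplinks, lattice codes deliver the exact sum at about $\frac12\ln P$ nats per channel use, however many clients take part [3].

Millimeter-wave and robotic uplinks are often blocked, and a blocked client drops out of the sum. Yemini, Saha, Ozfatura, Gündüz and Goldsmith [1] proposed collaborative relaying (ColRel) as a remedy. Each client transmits a weighted combination of its own update and those of its neighbors. The weights make the received sum unbiased with small variance, and the PS need not know who was heard.

ColRel is one linear scheme, and its analysis leaves open how much of the loss is unavoidable. There are reasons to expect much more from coding. On a single link, an erasure code retains a fraction $p$ of the capacity. The cut-set bound for aggregation also grows like $\ln P$. In other networks, even outdated channel information increases the degrees of freedom [5].

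We show that in a large sparse network coding gains at most a constant over ColRel with error feedback. Let $1/\gamma$ be the smallest variance with which unbiased ColRel weights can deliver the update of a worst-connected client. Then $\gamma$ takes the place of the signal-to-noise ratio in the capacity formula. The table illustrates the results as $n\to\infty$, for neighborhoods of fixed size $\Delta$, a common blocking probability $q=1-p$, and $\Delta^4\ln n\le P\le n^{o(1)}$.

| What the clients know | Achievable rate | Upper bound for all codes |
|---|---|---|
| All past link states | $\frac12\ln(1+\Delta p/q)$ | $\frac12\ln(1+\Delta p/q)+3.6$ |
| All past link states and channel outputs | $\frac12\ln(1+\Delta p/q)$ | $\ln(1+\Delta p/q)+13$ |
| Past and current states within two hops | $\frac\Delta2\ln(1/q)$ | $\frac\Delta2\ln(1/q)$ |

*Related works.* Nazer and Gastpar developed computation coding for multiple-access channels [2], [3]. For fading channels, Jeon, Wang and Gastpar [6] compare achievable computation rates with the cut-set bound. The closest rate results are those of Jeon and Jung [7] and Wu et al. [8]. They keep the rate from vanishing with $n$ by scheduling the clients whose current channels are strong, which requires coordination based on current states across the network. Dong, Sun and Jafar [9] study the degrees of freedom of computation with two transmitters and two receivers. We know of no earlier converse, valid for all codes, showing that blockages make the computation rate saturate.

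In gradient coding with replication $\Delta$, Glasgow and Wootters [10] contrast an error of order $q/(\Delta p)$ for fixed decoding with $q^\Delta$ for optimal decoding. The same two quantities appear in the table, although their server receives each message separately.

The expression $\frac12\ln(1+\text{mean}^2/\text{variance})$ is Elia's mean-square capacity of a random gain [11]; see also [12]. In control it limits second-moment stabilization, and it does not limit reliable communication. Our converse shows that it becomes a Shannon limit, up to a constant, when many signals are added. Our scheme combines this control idea with error feedback [4], [14] and the rescaling of Schalkwijk and Kailath [13]. The converses borrow entropy increments of random walks [15], [16], tangent sequences [17], and the comparison of random walks by path decompositions [18].

### A. Main Contributions

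- We determine the capacity with delayed state information to within an absolute constant, for arbitrary link probabilities, in the regime stated in the abstract (Theorem 1).
- For Gaussian updates, bounded degree, a common value of $\gamma_i$ and subpolynomial power, we prove a mean-squared error floor that decays only exponentially with bandwidth (Theorem 2).
- With current local state information, we find the exact first-order capacity for all $P\ge\Delta^4\ln n$. This requires $\Delta=n^{o(1)}$ and that $n^{1-o(1)}$ clients have the worst connectivity (Theorem 3).

### B. Paper Organization

Section II gives the model and the scheme. Section III states the theorems, Section IV optimizes the weights, and Section V concludes. The appendices contain the proofs of the theorems.

## II. System Model for Collaborative Relaying

### A. Communication Model

*Communication between the clients and the PS.* In slot $t$ the PS receives

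$$y(t)=\sum_{j=1}^n\tau_j(t)x_j(t)+z(t).$$

The states $\tau_j(t)\sim\mathrm{Bernoulli}(p_j)$ and the standard Gaussian noises $z(t)$ are all independent. We write $q_j=1-p_j$ and assume $q_j>0$.

*Communication between clients.* The clients form an undirected graph. Let $\mathcal N_i$ consist of $i$ and its neighbors, and let $\Delta=\max_i|\mathcal N_i|$. As in [1], updates are shared over one hop. We count only uplink channel uses, so a failed exchange between neighbors can be repeated for free. Every member of $\mathcal N_i$ therefore knows the update of client $i$. Define

$$\gamma_i=\sum_{j\in\mathcal N_i}\frac{p_j}{q_j},\qquad Q_i=\prod_{j\in\mathcal N_i}q_j .$$

### B. Codes and Capacity

The updates $w_1,\dots,w_n$ are independent and uniform on a finite abelian group $\mathcal W$, and $K=\ln|\mathcal W|$. A code has $N$ slots and satisfies $\sum_t\mathbb E\,x_j(t)^2\le NP$ for every $j$. The signal $x_j(t)$ may be any function of $(w_i)_{i\in\mathcal N_j}$, of common randomness, and of the information allowed by one of three models:

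- **del:** the states of all clients before slot $t$;
- **fb:** those states, together with $y(1),\dots,y(t-1)$;
- **cur:** the states up to and including slot $t$ of the clients within two hops of $j$.

The first two models keep the assumption of [1] that no client knows an instantaneous state.

The PS estimates $s=\sum_iw_i$ from $y$, the common randomness and all states. It is *blind* if it uses only $y$. The capacities $C_{\rm del}$, $C_{\rm fb}$ and $C_{\rm cur}$ are the suprema of the rates $K/N$ attainable with vanishing error probability as $N\to\infty$, over all choices of groups. This limit is taken for a fixed network, so the blocklength may be arbitrarily large compared with $n$.

**Remark.** The integer sum of quantized updates determines their modular sum, so the converses apply to integer sums. The results also hold if each state lasts for a fixed number of channel uses. In that case, read $y(t)$ as a vector in the converses and interleave copies of the scheme.

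### C. Collaborative Relaying with Error Feedback

Let $\alpha_{ji}(t)\in[0,1]$ be the weight that $j\in\mathcal N_i$ gives to client $i$. It is a constant in model del, and a fixed function of the current states in $\mathcal N_i$ in model cur. Put $W_i(t)=\sum_{j\in\mathcal N_i}\tau_j(t)\alpha_{ji}(t)$, and suppose that

$$\mathbb E\,(1-W_i(t))^2\le v<1\quad\text{for all }i. \tag{1}$$

Choose $\lambda\in(\sqrt v,1)$, an integer $m\ge1$, a prime $\pi$, an amplitude $\omega$ and a length $T$. Set $\delta_t=(\lambda-\sqrt v)\lambda^{t-1}/(\Delta m)$.

**Algorithm 1** (inputs $w_i\in\{0,\dots,\pi-1\}$).

1. Initialize the residuals $e_i(0)=w_i/\pi$.
2. In slot $t$, client $j$ picks for each $i\in\mathcal N_j$ an integer $k_{ji}(t)$ within $m$ of $\alpha_{ji}(t)e_i(t-1)/\delta_t$, by an agreed rule. It sends $x_j(t)=\omega\sum_{i\in\mathcal N_j}k_{ji}(t)$.
3. After the slot, each member of $\mathcal N_i$ computes $e_i(t)=e_i(t-1)-\delta_t\sum_{j\in\mathcal N_i}\tau_j(t)k_{ji}(t)$.
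4. The PS rounds $y(t)/\omega$ to the nearest integer $\hat y(t)$. It outputs the integer nearest to $\pi\sum_{t\le T}\delta_t\hat y(t)$.

The PS is blind, and a client uses only states within two hops.

## III. Capacity and Error Floor

### A. Contraction of the Residuals

Write $\|X\|=(\mathbb EX^2)^{1/2}$.

**Lemma 1.** *Under (1), for all inputs, $\|e_i(t)\|\le\lambda^t$ and $\|x_j(t)\|\le c_\lambda\omega\Delta^2m$, where $c_\lambda=2/(\lambda-\sqrt v)$.*

*Proof.* The residual $e_i(t)$ differs from $(1-W_i(t))e_i(t-1)$ by at most $\Delta m\delta_t$, and $W_i(t)$ is independent of $e_i(t-1)$. By induction, $\|e_i(t)\|\le\sqrt v\lambda^{t-1}+\Delta m\delta_t=\lambda^t$. Hence $\|k_{ji}(t)\|\le\lambda^{t-1}/\delta_t+m\le c_\lambda\Delta m$. Sum over $i\in\mathcal N_j$. ∎

### B. Delayed State Information

All theorems concern sequences of networks with $n\to\infty$. The graph, the probabilities and the power may depend on $n$.

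**Theorem 1 (Capacity within a constant).** *Fix $\gamma>0$ and $\epsilon>0$.*

*(a) If $\gamma_i\ge\gamma$ for every client and $P\ge\Delta^4\ln n$, then*

$$\liminf C_{\rm del}\ge\tfrac12\ln(1+\gamma).$$

*This is attained with a blind PS, using only past states within two hops.*

*(b) If $\gamma_i\le\gamma$ for at least $n^\epsilon$ clients, and $\Delta$ and $P$ are at most $n^{o(1)}$, then*

$$\limsup C_{\rm del}\le\tfrac12\ln(1+\gamma)+3.6,\qquad \limsup C_{\rm fb}\le\ln(1+\gamma)+13 .$$

Part (a) is proved in Appendix A, and part (b) in Appendices B and C.

The idea of the converse is to follow the entropy of the signal sent on behalf of a random subset of the clients. This signal must reveal the subset's sum, which accounts for $K$ nats. Given that sum, the blockages still create about as much entropy as the whole signal of a subset that is smaller by a factor $O(1+\gamma)$. The entropy therefore rises by about $K$ each time the subset grows by this factor. The power constraint limits the total rise to about $\frac N2\ln(nP)$.

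### C. Approximate Aggregation

Learning algorithms tolerate some error in the sum. Let the updates now be independent standard Gaussian vectors in $\mathbb R^d$. Let $D^*$ be the infimum of $\mathbb E|\hat s-s|^2/(nd)$ over all codes in model del with $N=Bd$ slots.

**Theorem 2 (Error floor).** *Fix $\gamma>0$, $\Delta$ and an integer $B\ge1$. Suppose that $\gamma_i=\gamma$ for every client and $1\le P\le n^{o(1)}$. There is $c=c(\Delta,\gamma)>0$ such that, for any dimensions $d=d(n)$,*

$$c\,[900(1+\gamma)]^{-2B}\le\liminf D^*\le\limsup D^*\le(1+\gamma)^{-B}.$$

The proof is in Appendix D. For fixed $\gamma\ge1$, a small target error $D$ thus requires $\Theta(\ln(1/D)/\ln(1+\gamma))$ channel uses per model parameter.

### D. Current State Information

**Theorem 3 (Exact asymptotic capacity).** *Fix $Q\in(0,1)$. Suppose that $Q_i\le Q$ for every client, with equality for $n^{1-o(1)}$ clients, and that $\Delta=n^{o(1)}$. Then, for any powers $P\ge\Delta^4\ln n$,*

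$$C_{\rm cur}=(1+o(1))\,\frac{\ln(nP)}{2\ln n}\,\ln\frac1Q .$$

*This is attained with a blind PS.*

The proof is in Appendices A and E. Starting from subpolynomial power, doubling this capacity requires multiplying the power by about $n$.

## IV. Optimizing the Weights

**Lemma 2.** *Let $\gamma_i>0$. Among constant weights with $\mathbb EW_i=1$, the minimum of $\operatorname{Var}W_i$ is $1/\gamma_i$. Among all constant weights, the minimum of $\mathbb E(1-W_i)^2$ is $1/(1+\gamma_i)$, attained by*

$$\alpha_{ji}=\frac1{q_j(1+\gamma_i)}\in[0,1]. \tag{2}$$

*Proof.* By Cauchy–Schwarz,

$$(\mathbb EW_i)^2=\Big(\sum_jp_j\alpha_{ji}\Big)^2\le\gamma_i\sum_jp_jq_j\alpha_{ji}^2=\gamma_i\operatorname{Var}W_i,$$

with equality when $\alpha_{ji}\propto1/q_j$. It remains to minimize $(1-b)^2+b^2/\gamma_i$ over $b=\mathbb EW_i$, which gives $b=\gamma_i/(1+\gamma_i)$. Finally, $1/q_j=1+p_j/q_j\le1+\gamma_i$. ∎

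For reliable client links, $\operatorname{Var}W_i$ is the diagonal term of client $i$ in the objective $S$ of [1], and $\mathbb EW_i=1$ is the unbiasedness condition there. The cross terms of $S$ require an iterative optimization in [1]. They are not needed to reach the rate of Theorem 1.

In model cur we use the *selection rule*. The lowest-indexed unblocked member of $\mathcal N_i$ takes weight one, and the others take weight zero. Then $\mathbb E(1-W_i)^2=Q_i$.

For example, with $p_j=1/2$ and neighborhoods of size $15$, the limiting rates are $2$ bits per channel use for (2) and $7.5$ bits for selection. Without relaying both are half a bit.

## V. Conclusion

In large sparse networks with subpolynomial power, connectivity sets a ceiling on the rate of over-the-air aggregation. Collaborative relaying raises this ceiling. For a fixed blocking probability, the gain is logarithmic in the number of relays when blockages are learned afterwards, and linear when they are sensed locally beforehand.

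We have not determined the exact value of $C_{\rm del}$, and the constant $3.6$ exceeds the main term unless $\gamma$ is large. We also do not know whether output feedback helps. The schemes use an average power constraint, and we have not charged for the exchange of updates or link states.

## Appendix A: Achievability in Theorems 1 and 3

Fix $v$ and $\lambda$. Take $T=\lceil\ln^2n\rceil$, $\omega=(\ln n)^{1/4}$, and a prime $\pi\in[\lambda^{-T}/(2n^2),\lambda^{-T}/n^2]$.

Except with probability $2Te^{-\omega^2/8}=o(1)$, the PS removes the noise in every slot. In that event

$$\pi\sum_t\delta_t\hat y(t)=\sum_iw_i-\pi\sum_ie_i(T).$$

By Lemma 1, $\|\pi\sum_ie_i(T)\|\le1/n$. So, for all inputs, Algorithm 1 returns the exact sum except with probability at most some $\varepsilon_n\to0$. Its rate $(\ln\pi)/T$ tends to $\ln(1/\lambda)$.

To make the error vanish for fixed $n$, encode all updates with the same linear code over $\mathbb F_\pi$, and run the algorithm once per code symbol. The sum of the codewords encodes the sum of the updates. Given the inputs, the runs fail independently, so relative distance $5\varepsilon_n$ suffices. The Gilbert–Varshamov bound provides such codes with rate $1-o(1)$, uniformly in the prime.

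*Theorem 1(a).* Use the weights (2), $v=1/(1+\gamma)$ and $m=1$. The power is at most $c_\lambda^2\Delta^4\sqrt{\ln n}\le P$ for large $n$. Let $\lambda\downarrow\sqrt v$.

*Theorem 3.* Use the selection rule and $v=Q$. Let $m$ be a prime in $[m_0/2,m_0]$, where $m_0=\sqrt P/(c_\lambda\omega\Delta^2)\to\infty$. The power constraint holds, and $\ln m=\frac12\ln P-o(\ln n)$.

Step 2 leaves the residues of the $k_{ji}(t)$ modulo $m$ free, and we use them for a second stream. Divide the slots into frames of length $T_0=\lceil\ln(n\ln^2n)/\ln(1/Q)\rceil$. In each frame, client $i$ has an extra symbol $w_i'\in\mathbb F_m$. In the first slot of the frame in which $\mathcal N_i$ has an unblocked member, the selected member takes $k_{ji}(t)\equiv w_i'$. All other residues are zero.

When the noise is removed correctly, the sum of $\hat y(t)$ over a frame equals $\sum_iw_i'$ modulo $m$, unless some neighborhood is blocked throughout the frame. That has probability at most $nQ^{T_0}\le\ln^{-2}n$, and there are $O(\ln n)$ frames. Protect the symbols of each frame by an outer linear code over $\mathbb F_m$ across runs. The total rate is

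$$(1-o(1))\Big[\ln\frac1\lambda+\frac{\ln m}{\ln n}\ln\frac1Q\Big].$$

Let $\lambda\downarrow\sqrt Q$. ∎

## Appendix B: A Decomposition of the Unblocked Set

The next lemma cuts the set of unblocked relays into pieces. Each piece is the difference of two patterns that the channel could plausibly have produced.

**Lemma 3.** *Let $\gamma>0$. Let $\mathcal A$ contain each element $j$ of a finite set independently with probability $p_j$, where $\sum_jp_j/q_j\le\gamma$. Let $\mu$ be its law. There are random sets $U_c'\subseteq U_c$, $c=1,\dots,L$, jointly distributed with $\mathcal A$, and reciprocals of positive integers $\beta_1,\dots,\beta_L$, with the following properties. The sets $J_c=U_c\setminus U_c'$ are disjoint with union $\mathcal A$, and*

$$\sum_c\beta_c\big(\operatorname{law}U_c+\operatorname{law}U_c'\big)\le\mu,\qquad \Lambda:=\sum_c\frac1{\beta_c}\le54(1+\gamma). \tag{3}$$

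*Proof.* Put $\rho_j=p_j/q_j$ and $r=\lceil\sqrt{2\gamma}\rceil+1$. Then $r\ge2$, $r(r-1)\ge2\gamma$ and $r^2\le6(1+\gamma)$. Call $j$ weak if $\rho_j\le r$, and strong otherwise.

*Weak elements.* Assign each weak element of $\mathcal A$ independently and uniformly to one of $J_1,\dots,J_r$. Consider two ways to generate a pair of disjoint sets $(J,U')$.

1. Draw a set from $\mu$. Move each of its weak elements to $J$ with probability $1/r$, and call the rest $U'$.
2. Draw $U'$ from $\mu$. Put each weak $j\notin U'$ in $J$ with probability $\rho_j/r$.

In both, $J$ has the law of $J_c$. Given $J$, both laws of $U'$ are product laws. They differ only at weak $j\notin J$, where the inclusion probabilities are

$$\frac{p_j(1-1/r)}{1-p_j/r}\qquad\text{and}\qquad\frac{p_j}{1-p_j/r}.$$

The $\chi^2$-divergence of the second Bernoulli law from the first is $\rho_j/(r(r-1))$. The divergence between the product laws is thus at most $e^{1/2}-1<1$. Their total variation distance is at most $1/2$, so their pointwise minimum has mass at least $1/2$.

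Given $J_c$, draw $U_c'$ from this minimum, normalized, and put $U_c=U_c'\cup J_c$. The law of $(J_c,U_c')$ is at most twice each of the two laws above. Hence $\operatorname{law}U_c\le2\mu$ and $\operatorname{law}U_c'\le2\mu$. With $\beta_c=1/(8r)$, these $r$ pieces contribute at most $\mu/2$ to (3).

*Strong elements.* We have $\sum_{\rm strong}1/\rho_j\le\gamma/r^2\le1/2$. Since $q_j\le1/\rho_j$, the event $\mathcal E$ that all strong elements are present has $\mu(\mathcal E)\ge1/2$. Let $\mathcal E_j$ be the event that $j$ is the only absent strong element.

Give each strong $j$ its own piece $J=\mathcal A\cap\{j\}$. Draw $U$ independently from $\mu(\cdot\mid\mathcal E)$, and put $U'=U\setminus J$. Then

$$\operatorname{law}U+\operatorname{law}U'\le4\mu|_{\mathcal E}+2\rho_j\,\mu|_{\mathcal E_j},$$

where $\mu|_{\mathcal E}$ is the restriction of $\mu$ to $\mathcal E$. These events are disjoint. With coefficients $1/(4\lceil\rho_j\rceil)$, the strong pieces therefore contribute at most $\mu/2$. Finally, $\Lambda\le8r^2+6\gamma\le54(1+\gamma)$. ∎

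## Appendix C: Proof of Theorem 1(b)

### Setup

Among the clients with $\gamma_i\le\gamma$, greedily choose at least a fraction $\Delta^{-2}$ with disjoint neighborhoods. Call these neighborhoods *cells*. Apply Lemma 3 to each. The number of possible lists $(\beta_c)$ is bounded in terms of $\gamma$, so we may keep a constant fraction of the cells with a common list.

Let $\mathcal I$ index the remaining cells, and put $\nu=|\mathcal I|\ge n^{\epsilon-o(1)}$. Set $\beta=\sum_c\beta_c$ and $\theta=1/\Lambda$. Then $2\beta\le1$ by (3), and $\theta\le\beta_1$.

Let $\mathcal A_i(t)$ be the unblocked set of cell $i$ in slot $t$, with law $\mu_i$. Given the states, draw the sets of Lemma 3 independently for every cell and slot. Define $Y_i(t)$, $Y_i^c(t)$ and $X_i^c(t)$ as the sums of $x_j(t)$ over $\mathcal A_i(t)$, $J_c$ and $U_c'$, respectively. Thus $Y_i=\sum_cY_i^c\in\mathbb R^N$.

For $A\subseteq\mathcal I$, write $Y_A=\sum_{i\in A}Y_i$, and similarly for the other signals. Write $s_A=\sum_{i\in A}w_i$ and $\mathbf w_A=(w_i)_{i\in A}$. A random set has *density* $a$ if it contains each cell independently with probability $a$.

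Let $\Omega_0$ consist of the common randomness and the updates outside $\mathcal I$. Let $\Omega$ consist of $\Omega_0$, all states, and all auxiliary random sets and labels. **Every entropy and mutual information below is conditional on $\Omega$.**

We treat the two models together, with the following parameters.

| Model | $f$ | $\sigma^2$ | $\Pi$ | $\kappa$ |
|---|---|---|---|---|
| del | a constant | $1$ | $\nu\Delta^2P$ | $2$ |
| fb | $y$ | $1/2$ | $\nu^2\Delta^2P$ | $6$ |

Given $(\Omega,f)$, the signals of cell $i$ are functions of $w_i$, and the signals outside the cells are known.

Split $z$ into independent white Gaussian parts $\zeta$ and $z-\zeta$, where $\zeta$ has variance $\sigma^2$ per coordinate. Let $z_1,\dots,z_L,z''$ be further white Gaussian vectors, independent of each other and of everything else. Each $z_c$ has variance $\sigma^2/(2L)$, and $z''$ has variance $\sigma^2/2$. Put $z'=\sum_cz_c$.

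Let $A$ have density $b$, and give each member an independent label $c(i)$, equal to $c$ with probability $\beta_c/\beta$. Put

$$\Theta_A=\Big(s_A,\;Y_A+\zeta,\;\sum_{i\in A}X_i^{c(i)}+z''\Big),$$

and define

$$\phi(b)=h(Y_A+z'\mid f),\qquad g_c(b)=h(Y_A^c+z_c\mid f),\qquad g(b)=h(\Theta_A\mid f).$$

In $g$, the component $s_A$ is measured by discrete entropy.

### Three preliminary facts

*Ranges.* Each signal sum above has variance at most $\Pi$ given $\Omega$, averaged over slots and $\Omega$. In model del this follows from independence of the cells, and in model fb from Cauchy–Schwarz. The Gaussian maximum-entropy bound gives upper bounds on the entropies. Conditioning on all updates leaves noise of variance at least $\sigma^2/(2L)$, which gives lower bounds. Hence $\phi$ and each $g_c$ take values in an interval of length

$$M=\frac N2\ln\frac{2L(1+\Pi)}{\sigma^2},$$

and $g$ takes values in an interval of length $K+2M$.

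If a function $\varphi$ takes values in an interval of length $M$ and $b\ge b'>0$, a change of variables gives

$$\int_{a_0}^{a_1}\big[\varphi(ba)-\varphi(b'a)\big]\frac{da}a\le M\ln\frac b{b'}. \tag{4}$$

*Partial sums can be decoded.* Let $F$ have density $a$, and put $u=Y_F+\zeta$. Given $(\Omega,u,f)$, the tuples $\mathbf w_F$ and $\mathbf w_{\mathcal I\setminus F}$ are independent. This is immediate in model del. In model fb, the likelihood of $(u,y)$ is the product of the densities of $\zeta$ and $z-\zeta$. For fixed $(\Omega,u,y)$, the first factor depends only on $\mathbf w_F$ and the second only on $\mathbf w_{\mathcal I\setminus F}$.

Moreover, $(\Omega,u,f,\mathbf w_{\mathcal I\setminus F})$ determines $y$. For a code with error probability $\varepsilon$, Fano's inequality therefore gives $H(s_F\mid u,f)\le\eta:=\ln2+\varepsilon K$. The sum $s_F$ is uniform when $F$ is nonempty, so

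$$I(s_F;u,f)\ge K(1-e^{-\nu a})-\eta. \tag{5}$$

*Feedback creates little dependence.* Put $\iota=I(\mathbf w_F,\zeta;f)$. Take disjoint blocks of the independent variables $(\mathbf w_F,\zeta)$. Their total correlation given $f$ is the sum of their conditional entropies minus their joint conditional entropy. It is at most $\iota$, because conditioning reduces each marginal entropy. By data processing, this bound persists when the blocks are processed separately using $f$ and independent noises.

In model del, $\iota=0$. In model fb, independence gives

$$I(\mathbf w_A;y)\le\sum_{i\in A}I\big(w_i;y\mid(w_{i'})_{i'\in\mathcal I,\,i'<i}\big)$$

for every fixed $A$. Averaging yields $I(\mathbf w_F;y)\le aI(\mathbf w_{\mathcal I};y)\le aM$. Also $I(\zeta;y\mid\mathbf w_F)\le I(\zeta;z)$. Hence

$$\iota\le aM+\tfrac N2\ln2. \tag{6}$$

### Step 1: Replace the current blockages

Superscripts $<t$ denote the slots before $t$. Define

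$$\Sigma=\sum_th\big(u(t)\mid s_F,u^{<t},f^{<t}\big).$$

We claim that

$$I(s_F;u,f)\le h(u\mid f)-\Sigma+\iota. \tag{7}$$

In model del this is the chain rule. In model fb,

$$h(u,y\mid s_F)=\Sigma+\sum_th\big(y(t)\mid s_F,u^{\le t},y^{<t}\big)\ge\Sigma+h(y\mid\mathbf w_F,\zeta),$$

and subtracting from $h(u,y)$ gives (7).

Independently assign each cell of $F$ to $E_c$ with probability $\beta_c$, to $G_c$ with probability $\beta_c$, or to a remainder $O$. Cells in $E_c\cup G_c$ have label $c$. Put $E=\bigcup_cE_c$ and $G=\bigcup_cG_c$.

Define a substitute set $\tilde{\mathcal A}_i(t)$ as follows. For $i\in E_c$ it is the set $U_c$ of that cell and slot. For $i\in G_c$ it is $U_c'$. For $i\in O$ it is a fresh draw from the normalized difference of the two measures in (3).

Fix $t$. Given $\Omega_0$, $F$ and all earlier states, the sets $\tilde{\mathcal A}_i(t)$, $i\in F$, are independent with laws $\mu_i$, exactly as the true sets are. Before averaging over $\Omega$, the $t$-th term of $\Sigma$ is a function only of these conditioning variables and of $(\mathcal A_i(t))_{i\in F}$. Since $x_j(t)$ does not depend on the states in slot $t$, that term has the same average when $u(t)$ is replaced by

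$$\tilde u(t)=\sum_{i\in F}\ \sum_{j\in\tilde{\mathcal A}_i(t)}x_j(t)+z'(t)+z''(t).$$

This replacement is made in each term separately. It does not require the substitutes to be independent across slots. Further conditioning and the chain rule give $\Sigma\ge h(\tilde u\mid s_F,u,f)$.

Put $\Gamma=\sum_cY_{E_c}^c$. Because $U_c=U_c'\cup J_c$, the vector $\tilde u$ is the sum of $\Gamma+z'$, the third component of $\Theta_{E\cup G}$, and a function of $(\mathbf w_O,f,\Omega)$. Conditioning also on that component and on $\mathbf w_O$, we obtain

$$\Sigma\ge h(\Gamma+z'\mid\Theta_{E\cup G},\mathbf w_O,f). \tag{8}$$

### Step 2: Remove the conditioning

By data processing,

$$\begin{aligned}
I(\Gamma+z';\Theta_{E\cup G},\mathbf w_O\mid f)
&\le I(\mathbf w_E;\Theta_{E\cup G},\mathbf w_O\mid f)\\
&=I(\mathbf w_E;\mathbf w_O\mid f)+h(\Theta_{E\cup G}\mid\mathbf w_O,f)-h(\Theta_G\mid\mathbf w_E,\mathbf w_O,f)\\
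&\le g(2\beta a)-g(\beta a)+I(\mathbf w_E;\mathbf w_O\mid f)+I(\Theta_G;\mathbf w_E,\mathbf w_O\mid f).
\end{aligned}$$

The last two terms form a total correlation, which is at most $\iota$. With (8),

$$\Sigma\ge h(\Gamma+z'\mid f)-\big[g(2\beta a)-g(\beta a)\big]-\iota. \tag{9}$$

### Step 3: Reassemble the pieces

Thin $G_1$ to a set $F'$ of density $\theta a$. It is disjoint from $E$. Put $V_c=Y^c_{F'\cup E_c}+z_c$, so that

$$V:=\sum_cV_c=Y_{F'}+\Gamma+z'.$$

Conditioning on $\mathbf w_E$ gives

$$h(V\mid f)\ge h(Y_{F'}+z'\mid\mathbf w_E,f)\ge\phi(\theta a)-\iota.$$

In the other direction,

$$\begin{aligned}
h(V\mid f)&=h(\Gamma+z'\mid\mathbf w_{F'},f)+I(\mathbf w_{F'};V\mid f)\\
&\le h(\Gamma+z'\mid f)+h\big((V_c)_c\mid f\big)-h\big((Y^c_{E_c}+z_c)_c\mid\mathbf w_{F'},f\big)\\
&\le h(\Gamma+z'\mid f)+\sum_c\big[g_c((\beta_c+\theta)a)-g_c(\beta_ca)\big]+\iota .
\end{aligned}$$

The last line uses the total correlation bound for the blocks $F',E_1,\dots,E_L$. Therefore

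$$h(\Gamma+z'\mid f)\ge\phi(\theta a)-\sum_c\big[g_c((\beta_c+\theta)a)-g_c(\beta_ca)\big]-2\iota. \tag{10}$$

### Step 4: Integrate over the density

We first show that

$$h(u\mid f)\le\phi(a)+\tfrac N2\ln\kappa. \tag{11}$$

In model del this follows from $I(Y_F;Y_F+\zeta)\le I(Y_F;Y_F+z')$. In model fb,

$$h(u\mid f)\le h(u+z'+z''\mid f)\le h(z'+z'')+I(Y_F;Y_F+z'\mid f)+I(\zeta;\zeta+z''\mid f),$$

and the last term is at most $\frac N2\ln3$. This proves (11).

Combining (7) with (9)–(11) gives

$$\begin{aligned}
I(s_F;u,f)\le{}&\phi(a)-\phi(\theta a)+g(2\beta a)-g(\beta a)\\
&+\sum_c\big[g_c((\beta_c+\theta)a)-g_c(\beta_ca)\big]+\tfrac N2\ln\kappa+4\iota .
\end{aligned}$$

Apply (4) to each difference. Since $\sum_c\ln(1+\theta/\beta_c)\le\theta\Lambda=1$,

$$\int_{1/\nu}^1I(s_F;u,f)\frac{da}a\le M\ln(4e\Lambda)+K\ln2+\frac N2\ln\kappa\,\ln\nu+4\int_{1/\nu}^1\iota\,\frac{da}a. \tag{12}$$

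By (5), the left side is at least $(K-\eta)\ln\nu-K$. Divide by $N\ln\nu$. Let $N\to\infty$ and $\varepsilon\to0$, and then let $n\to\infty$.

In model del, $M/(N\ln\nu)\le\frac12+o(1)$ and $\iota=0$. Hence

$$\limsup C_{\rm del}\le\tfrac12\ln\big(432e(1+\gamma)\big)<\tfrac12\ln(1+\gamma)+3.6 .$$

In model fb, $M/(N\ln\nu)\le1+o(1)$. Using (6),

$$\limsup C_{\rm fb}\le\ln\big(216e(1+\gamma)\big)+\tfrac12\ln6+4+2\ln2<\ln(1+\gamma)+13 .\qquad∎$$

## Appendix D: Proof of Theorem 2

*Upper bound.* Use the weights (2) without rounding, for $B$ slots per coordinate. Start from $e_i(0)=w_i$, send $x_j(t)=\Delta^{-1}\sum_{i\in\mathcal N_j}\alpha_{ji}e_i(t-1)$, and set $e_i(t)=(1-W_i(t))e_i(t-1)$. The power is at most one. The PS outputs $\Delta\sum_ty(t)$. The final residuals are uncorrelated, so the normalized error is $(1+\gamma)^{-B}+B\Delta^2/n$.

*Lower bound.* The setup of Appendix C now gives $\nu\ge c_1n$, where $c_1=c_1(\Delta,\gamma)>0$. Use model del with two changes. Take $\sigma^2=1/\nu$, and define $s_A=w_0+\sum_{i\in A}w_i$, where $w_0$ is an independent standard Gaussian vector.

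In model del, Steps 1–4 use neither the distribution of the updates nor the value of $\sigma$. The differential entropy of $s_A$ ranges over an interval of length $K:=\frac d2\ln(1+\nu)$. So (12) holds with this $K$, with $\iota=0$ and $\kappa=2$, and with $M=(1+o(1))N\ln\nu$.

Consider a code with normalized error at most $D$, and let $a\ge1/\nu$. Form $\lfloor1/a\rfloor\ge1/(2a)$ disjoint random sets, each of density $a$. Give each its own independent component of $z$, of variance $1/\nu$. Reveal to the PS the environment $\Omega$, the noisy signal of each set, and all remaining updates and noise. This cannot increase the minimum error.

Given $\Omega$, the resulting estimation problems are independent, so their minimum errors add. By symmetry, $\sum_{i\in F}w_i$ can be estimated from $(u,\Omega)$ with squared error at most $2andD$. Thus

$$h(s_F\mid u)\le\tfrac d2\ln\big(2\pi e(1+2anD)\big).$$

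Since $\mathbb E(1+|F|)^{-1}\le1/(\nu a)$, Jensen's inequality gives $h(s_F)\ge\frac d2\ln(2\pi e\nu a)$. Consequently,

$$I(s_F;u)\ge-\frac d2\ln\Big(\frac1{\nu a}+\frac{2D}{c_1}\Big).$$

Suppose that a fixed $D>0$ is attained for infinitely many $n$. In (12), use this bound for $a\ge(\ln\nu)/\nu$ and nonnegativity elsewhere. Dividing by $d\ln\nu$ and taking the limit gives

$$\tfrac12\ln\frac{c_1}{4D}\le B\ln\big(216\sqrt2\,e\,(1+\gamma)\big)\le B\ln\big(900(1+\gamma)\big).$$

This proves the claim with $c=c_1/4$. ∎

## Appendix E: The Converse in Theorem 3

Greedily choose a set $\mathcal I$ of clients with $Q_i=Q$ at pairwise distance at least five. Each choice excludes at most $\Delta^4$ clients, so $\nu=|\mathcal I|=n^{1-o(1)}$.

Keep the notation $Y_A$, $s_A$ and $\eta$, and the conditioning on $\Omega$. Include in $\Omega_0$ the states of all clients outside the cells. No member of a cell observes the states of another cell. Given $\Omega_0$, the signal $Y_i(t)$ therefore depends only on $w_i$ and on the states of cell $i$ up to slot $t$.

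Fix $\xi\in(0,1]$ and $a\le1/2$. Independently put each cell in $R$ with probability $a$, in $F$ with probability $\xi a$, and otherwise in neither. Let $Y_F^{[t]}$ be $Y_F$ with all coordinates after $t$ set to zero. Define

$$V^t=Y_R+Y_F^{[t]}+z,\qquad \bar s=s_{R\cup F},\qquad \psi_t(a)=h\big(V^{t-1}(t)\mid V^{t-1}(-t),\bar s\big),$$

where $V(-t)$ denotes all coordinates other than $t$. The vectors $V^{t-1}$ and $V^t$ agree outside coordinate $t$, so

$$h(V^{t-1}\mid\bar s)-h(V^t\mid\bar s)=\psi_t(a)-h\big(V^t(t)\mid V^t(-t),\bar s\big). \tag{13}$$

Let $F'$ consist of the cells of $F$ that are entirely blocked in slot $t$. Let $R'$ keep each cell of $R$ independently with probability $Q$. Condition on the updates of the cells in $(R\setminus R')\cup(F\setminus F')$. Since $Y_{F'}(t)=0$, the last entropy in (13) is at least

$$h\big(V'(t)\mid V'(-t),s_{R'\cup F'}\big),\qquad V'=Y_{R'}+Y_{F'}^{[t-1]}+z .$$

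Before averaging, this quantity depends only on $\Omega_0$, the pair $(R',F')$, the states of $R'$, and the states of $F'$ before slot $t$. Cells belong to $R'$ and $F'$ with probabilities $Qa$ and $Q\xi a$. Given these memberships, the listed states have their original distribution. The average is therefore exactly $\psi_t(Qa)$.

Put $\psi=\sum_t\psi_t$ and $\phi(a)=h(Y_R+z)$. Both functions take values in $[h(z),h(z)+M]$, where now $M=\frac N2\ln(1+\nu\Delta^2P)$. Sum (13) over $t$, and use $h(V\mid\bar s)=h(V)+H(\bar s\mid V)-H(\bar s)$. This gives

$$H(\bar s\mid V^0)-H(\bar s\mid V^N)\le\psi(a)-\psi(Qa)+\phi((1+\xi)a)-\phi(a).$$

When $F$ is nonempty, $\bar s$ is uniform and independent of $V^0$. Also $H(\bar s\mid V^N)\le\eta$, by the argument for (5). The left side is thus at least $K(1-e^{-\xi\nu a})-\eta$. Integrating against $da/a$ over $[1/(\xi\nu),1/2]$ and applying (4) yields

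$$(K-\eta)\ln\frac{\xi\nu}2-K\le M\ln\frac{1+\xi}Q .$$

Hence

$$C_{\rm cur}\,\ln\frac{\xi\nu}{2e}\le\frac12\ln(1+\nu\Delta^2P)\,\ln\frac{1+\xi}Q .$$

Take $\xi=1/\ln\nu$, and recall that $\nu=n^{1-o(1)}$ and $\Delta=n^{o(1)}$. ∎
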